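# Gaussian Approximation for Deep Neural Networks: When the Exponent Must Decay with Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balasubramanian and Ross bounded the Wasserstein distance between the finite-dimensional distributions of a deep network with general weights and those of its Gaussian limit. Their bound does not involve the spectrum of the limiting covariance, and its exponent decays geometrically with depth. We find the best possible bound of this kind. For $L-1$ hidden layers of width $n$, first-layer weights with $q>2$ moments, later weights with four moments, and an activation of mean-square regularity $\alpha\in(0,1]$, the worst-case error has exact order $n^{-(1/2-1/q)\alpha^{L-2}}$. Thus the geometric decay can be removed for Lipschitz activations, but not for any $\alpha<1$. For quantized activations the order is $n^{-(1/2)^{L-1}}$, whatever the law of the hidden weights. Binarized networks of even width attain this rate at two fixed inputs, and their Gaussian approximation breaks down at depth $\log_2\log n$.

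## 1. Introduction

A neural network with $L\ge2$ layers, widths $n_0,\dots,n_L$ and activation $\sigma:\mathbb R\to\mathbb R$ is built from weight matrices $W^{(\ell)}\in\mathbb R^{n_{\ell+1}\times n_\ell}$ by
$$F^{(1)}(x)=W^{(0)}x,\qquad F^{(\ell+1)}(x)=W^{(\ell)}\sigma\big(F^{(\ell)}(x)\big),\quad \ell=1,\dots,L-1,$$
with $\sigma$ acting on each coordinate. For independent, suitably scaled weights, $F^{(L)}$ tends to a Gaussian process as the hidden widths grow (Neal, 1996; Hanin, 2023).

Balasubramanian and Ross (2025), henceforth BR, gave a rate for the finite-dimensional distributions (FDDs). For Lipschitz $\sigma$, and weights with $2p>4$ moments (three in the last layer), they bound the Wasserstein-1 distance by
$$C\,n_L^{1/3}\sum_{m=1}^{L-1}n_m^{-\frac16\left(\frac{p-2}{3(2p-1)}\right)^{L-1-m}}.\tag{1.1}$$
The constant is *spectrum-free*: it stays bounded as the limiting covariance degenerates. BR trace the decay of the exponent to their smoothing argument. They suggest $n_L^{\varphi}\sum_m n_m^{-1/2}$ as the optimal rate, while cautioning that it may need further assumptions. We determine the optimal spectrum-free rate, and show that the shape of (1.1) is correct for activations rougher than Lipschitz. These include the activations of quantized networks.

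Earlier FDD bounds differ in their assumptions on the weights, the activation and the covariance; see Table 1. For Gaussian weights and Lipschitz $\sigma$, Basteri and Trevisan (2024) obtain a spectrum-free rate $n^{-1/2}$. Still for Gaussian weights, rougher activations or faster rates appear in Apollonio et al. (2025) and, under non-degeneracy conditions, in Trevisan (2023), Favaro et al. (2025) and Celli and Peccati (2025).

For general weights and Lipschitz $\sigma$, Celli (2026) obtains $n^{-1/2}$ in Wasserstein distance at one input, and in convex distance at several inputs with invertible covariance. The number of moments required there is exponential in $L$. Giovagnini et al. (2026) need only three moments, but assume a smooth activation and an invertible covariance. We know of no earlier rate for deep networks with non-Gaussian weights and a discontinuous activation, and of no FDD lower bound whose exponent decays with depth.

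| Source | General weights | Activation | Spectrum-free | Metric | Rate |
|---|---|---|---|---|---|
| Basteri and Trevisan (2024) | no | Lipschitz | yes | $W_2$ | $n^{-1/2}$ |
| Celli and Peccati (2025) | no | polynomially bounded | no | TV, $W_2$ | $n^{-1}$ |
| BR | yes | Lipschitz | yes | $W_1$ | $n^{-(1/6)^{L-1}+\epsilon}$ |
| Celli (2026) | yes | Lipschitz | no | convex | $n^{-1/2}$ |
| Giovagnini et al. (2026) | after first layer | $C_b^3$, with biases | no | TV, $W_1$ | $n^{-1/2}$ |
| Theorems 1.1, 1.2 | yes | $\alpha$-regular | yes | $W_1$, $W_2$ | $n^{-(1/2-1/q)\alpha^{L-2}}$, sharp |
| Theorems 1.3, 1.4 | yes | step function | yes | $W_1$, $W_2$ | $n^{-(1/2)^{L-1}}$, sharp |

*Table 1: FDD rates when all hidden widths equal $n$.*

### 1.1 Main results

Write $W^{(\ell)}_{ik}=\sqrt{c_\ell/n_\ell}\,w^{(\ell)}_{ik}$ with $c_\ell>0$. The $w^{(\ell)}_{ik}$ are independent, centered and of variance one, and the rows of each matrix are identically distributed. We assume throughout that, for some $q>2$ and $M\geq1$,
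$$c_\ell\le M,\qquad \mathbb E|w^{(0)}_{ik}|^q\le M,\qquad \mathbb E|w^{(\ell)}_{ik}|^4\le M\ \text{ for }\ell\ge1.$$

For inputs $\chi=(x_1,\dots,x_s)$, let $F^{(\ell)}(\chi)\in\mathbb R^{n_\ell\times s}$ be the matrix of values, with rows $F_k^{(\ell)}(\chi)$. The limit is defined by $G^{(1)}=F^{(1)}$ and by giving $G^{(\ell+1)}(\chi)$ independent $N(0,K^{(\ell+1)})$ rows, where
$$K^{(\ell+1)}_{ab}=c_\ell\,\mathbb E\big[\sigma(G_1^{(\ell)}(x_a))\,\sigma(G_1^{(\ell)}(x_b))\big].$$
Let $\mathsf d_1\le\mathsf d_2$ be the Wasserstein distances of orders one and two for the Euclidean norm $|\cdot|$. Put
$$\mathsf E_j(\chi)=\mathsf d_j\big(F^{(L)}(\chi),G^{(L)}(\chi)\big),\qquad j=1,2.$$

We measure regularity by a local form of the averaged modulus of Sendov and Popov (1988). Let $\omega_\epsilon(u)$ be the oscillation of $\sigma$ on $(u-\epsilon,u+\epsilon)$. A Borel function $\sigma$ is **$\alpha$-regular** with constant $\Lambda$ if $|\sigma(0)|\le\Lambda$ and
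$$\int_t^{t+1}\omega_\epsilon(u)^2\,du\le\Lambda^2\epsilon^{2\alpha}\qquad(t\in\mathbb R,\ 0<\epsilon\le1).$$
Lipschitz functions are $1$-regular, and $\alpha$-Hölder functions are $\alpha$-regular. Functions of bounded variation are $\frac12$-regular.

**Theorem 1.1.** *Let $\sigma$ be $\alpha$-regular, $0<\alpha\le1$, and suppose $K^{(\ell)}_{aa}\ge v>0$ for all $a$ and $2\le\ell\le L-1$. Then*
$$\mathsf E_2(\chi)\le C\sqrt{n_L}\sum_{m=1}^{L-1}\delta_m^{\,\alpha^{L-1-m}},\qquad \delta_1=n_1^{-\frac12+\frac1q},\quad \delta_m=\sqrt{\frac{\log (2n_m)}{n_m}}\quad(m\ge2),$$
*where $C$ depends only on $\alpha,\Lambda,q,M,v,L,s,n_0$ and $\max_a|x_a|$.*

*If $\sigma$ is bounded, one may take $\delta_m=n_m^{-1/2}$ for all $m$, with $C$ depending also on $\sup|\sigma|$. If $\sigma$ is Lipschitz, the bound holds with $\alpha=1$ and no variance condition, with $C$ depending on the Lipschitz constant instead of $v$.*

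The variance condition concerns one input at a time and does not restrict correlations. The next result shows that every exponent in Theorem 1.1 is optimal.

**Theorem 1.2.** *Fix $\alpha\in(0,1]$, $q>2$ and $L\ge2$, and let $n_0=1$. The networks below satisfy the hypotheses of Theorem 1.1, and all of $\Lambda,M,v,N_0$ and $c>0$ depend only on $\alpha,q,L$.*

*(a) There is a continuous activation, Lipschitz if $\alpha=1$, and for each $n_1$ a law for the first-layer weights, such that*
$$\mathsf E_1\big((1,2)\big)\ge c\sqrt{n_L}\;n_1^{-(\frac12-\frac1q)\alpha^{L-2}}$$
*for all widths and all admissible laws of the other weights, with $c_\ell=1$. A bounded activation gives the same bound with $1/q$ replaced by $0$.*

*(b) Let $2\le m\le L-1$ and $N_0\le n_m\le\min_{j<m}n_j$. There is a network with Gaussian weights and an $\alpha$-Hölder activation, depending on $n_m$ but uniformly bounded, such that*
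$$\mathsf E_1\big((1,-1)\big)\ge c\sqrt{n_L}\;(n_m\log n_m)^{-\frac12\alpha^{L-1-m}}.$$

The ordering in (b) loses nothing, because a narrower earlier layer gives a larger lower bound. The worst-case error is therefore determined up to constants for proportional hidden widths, and up to logarithms for arbitrary large hidden widths.

For quantized activations, no special choice of weights is needed. Call $\sigma$ **$\alpha$-rough** if there are $R,t_0,c>0$ with
$$\int_{-R}^R\big(\sigma(u+t)-\sigma(u-t)\big)^2du\ge c\,t^{2\alpha}\qquad(0<t\le t_0).$$

**Theorem 1.3.** *Let $\sigma$ take finitely many values and be both $\alpha$-regular and $\alpha$-rough. Let $n_0,s\ge2$, and let $\mathbb S$ be the unit sphere of $\mathbb R^{n_0}$. Suppose the first-layer weights have densities. Suppose also that none of the variables $\sigma(F_1^{(1)}(x))$, $x\in\mathbb S$, is a.s. zero, and that some two of them are not a.s. equal. If all hidden widths are at least $N_0$, then*
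$$c\sqrt{n_L}\sum_{m=1}^{L-1}n_m^{-\frac12\alpha^{L-1-m}}\le\sup_{\chi\in\mathbb S^s}\mathsf E_1(\chi)\le\sup_{\chi\in\mathbb S^s}\mathsf E_2(\chi)\le C\sqrt{n_L}\sum_{m=1}^{L-1}n_m^{-\frac12\alpha^{L-1-m}}.$$
*Here $c,C,N_0>0$ depend only on $\sigma,M,L,s$, the $c_\ell$ and the first-layer law.*

A step function with finitely many jumps, and at least one, has $\alpha=\frac12$. The sum is then $\sum_m n_m^{-(1/2)^{L-m}}$. For the sign and Heaviside functions, the two conditions on $\sigma(F_1^{(1)}(x))$ hold automatically.

The inputs used for the lower bound in Theorem 1.3 vary with the widths. In the last example, the activation, the weight law and the inputs are all fixed. The activation is that of binarized networks (Hubara et al., 2016).

**Theorem 1.4.** *Let $\sigma=1$ on $[0,\infty)$ and $\sigma=-1$ elsewhere. Let all $w_{ik}^{(\ell)}$ be uniform on $\{\pm1\}$, and take $c_\ell=1$, $n_0=1$, $\chi=(1,-1)$ and all hidden widths equal to $n$. There are absolute constants $c,C,N_0>0$ such that, for even $n\ge N_0$ and $3\le L\le n$,*
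$$c\sqrt{n_L}\;n^{-(1/2)^{L-1}}\le\mathsf E_1(\chi)\le\mathsf E_2(\chi)\le C\sqrt{n_L}\;n^{-(1/2)^{L-1}}.$$
*For odd $n$, $\mathsf E_2(\chi)\le C\sqrt{n_L/n}$ at every depth.*

**Remark 1.5.** Along even $n$, with $n_L$ fixed and $3\le L\le n$, the error in Theorem 1.4 tends to zero if and only if $\log_2\log n-L\to\infty$. With Gaussian weights the same network has $\mathsf E_2(\chi)=0$. So the limit is universal in the weights, but the exponent at given inputs is not.

**Remark 1.6.** With $\alpha=1$, $q=2p$ and Gaussian weights after the first layer, Theorem 1.2(a) lies within the hypotheses of BR. It rules out the rate $n_L^\varphi\sum_m n_m^{-1/2}$ for any constant that, like theirs, depends on the weights only through moment bounds. It does not rule out that rate with a constant depending on the first-layer law.

It also shows that $n_L^{1/3}$ in (1.1) cannot hold uniformly in $n_L$. The smoothing lemma of BR, applied in dimension $n_Ls$, contributes a second factor $n_L^{1/3}$. This does not affect their rates for fixed $n_L$. Our moment assumptions are weaker than theirs except in the last layer, where we use four moments instead of three.

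**Remark 1.7.** Every base $\alpha<\frac12$ also occurs in Theorem 1.3. For $b>0$, the function $\operatorname{sgn}\sin(\pi|u|^{-b})$ has of order $\epsilon^{-b/(1+b)}$ jumps that are more than $2\epsilon$ from all others. The remaining jumps lie in an interval of length $O(\epsilon^{1/(1+b)})$. The function is therefore regular and rough with $\alpha=1/(2+2b)$. The choice $b=2$ gives the base $1/6$ of BR.

The lower bounds share one mechanism. A layer of width $n$ can miss a difference between two inputs that only a fraction $1/n$ of neurons would detect. The limit records this difference at scale $n^{-1/2}$, and each later layer raises that scale to the power $\alpha$. The corresponding roughening of the limiting kernel is known (Bietti and Bach, 2021; Di Lillo et al., 2025). Jonasson et al. (2023) studied the Markov chain of disagreeing neurons in Gaussian sign networks, in connection with noise sensitivity.

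The upper bound uses the intermediate Gaussian layer of BR within the $\mathsf d_2$ induction of Basteri and Trevisan (2024). The main difficulty is that closeness in $\mathsf d_2$ does not pass through a discontinuous $\sigma$ with the right exponent. We therefore transport the activations directly (Corollary 2.3).

## 2. The proofs

We write $\|\cdot\|_2$ for the $L^2(\mathbb P)$ norm and put $\psi(\epsilon)=\epsilon^\alpha+\epsilon$. Note that $\psi(A\epsilon)\le A\psi(\epsilon)$ for $A\ge1$, and that $\|\psi(\xi)\|_2\le\psi(\|\xi\|_2)$ for $\xi\geq0$ by Jensen's inequality. Positive constants $c,C$ may change from line to line. The two standard results we quote are stated in Section 2.4.

Throughout, $\sigma$ is $\alpha$-regular. Its oscillation on $[t,t+1]$ is at most $\omega_1(u)$ for every $u\in(t,t+1)$, and hence at most $\Lambda$. Consequently
$$|\sigma(u)-\sigma(u')|\le\Lambda(1+|u-u'|),\qquad\int_t^{t+1}\omega_\epsilon^2\le C\psi(\epsilon)^2\quad\text{for all }\epsilon>0.\tag{2.1}$$

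### 2.1 Error for general to Gaussian weights

Here $w_1,\dots,w_n$ are independent and centered, with variance one and fourth moments at most $M$.

**Lemma 2.1.** *Let $T=\sum_kw_kt_k$ with real $|t_k|\le\epsilon$, or let $T$ be centered Gaussian. If $\operatorname{Var}T\in[v,1/v]$, then*
$$\mathbb E\,\omega_\epsilon(t+\kappa T)^2\le C\kappa^{-1}\psi(\epsilon)^2\qquad(t\in\mathbb R,\ 0<\kappa\le1).$$

*Proof.* If $\epsilon>1/2$, then $\omega_\epsilon\le4\Lambda\epsilon$ by (2.1). Otherwise, use that $\omega_\epsilon(z)\le\omega_{2\epsilon}(u)$ for $|u-z|\le\epsilon$ to get
$$\mathbb E\,\omega_\epsilon(t+\kappa T)^2\le\frac1{2\epsilon}\int\omega_{2\epsilon}(t+u)^2\,\mathbb P(|\kappa T-u|\le\epsilon)\,du.$$
We have $\sum_k\mathbb E|w_kt_k|^3\le M\epsilon\operatorname{Var}T$. Theorem 2.7 and the decay of the Gaussian density therefore give
$$\mathbb P(|\kappa T-u|\le\epsilon)\le C\epsilon\kappa^{-1}(1+|u|)^{-3}.$$
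Now sum (2.1) over unit intervals. ∎

Fix nonzero vectors $z_k\in\mathbb R^s$ with $|z_k|\le\epsilon$, and put
$$S=\sum_kw_kz_k,\qquad K=\sum_kz_kz_k^{\mathsf T}.$$
Take $Z\sim N(0,K)$, $N\sim N(0,I_s)$ and a copy $w'$ of $w$, with $w,w',Z,N$ independent. We interpolate by
$$X_\phi=\cos\phi\,S+\Gamma_\phi,\qquad\Gamma_\phi=\sin\phi\,Z+\epsilon N,\qquad 0\le\phi\le\pi/2.$$

The next lemma represents the velocity $\dot X_\phi$ of this path. The truncated exchangeable pair and the Hermite expansion follow Bonis (2020). The noise $\epsilon N$ makes the estimate independent of the spectrum of $K$.

**Lemma 2.2.** *For $\phi\in(0,\pi/2)$ there are real random variables $R_k$, each a function of $(\Gamma_\phi,w_k,w_k')$, such that $V_I=\sin\phi\sum_{k\in I}R_kz_k$ satisfies*
$$\mathbb E[\dot X_\phi\mid X_\phi]=\mathbb E[V_{[n]}\mid X_\phi],\qquad\|V_I\|_2\le C\epsilon\,r(\phi)\quad(I\subseteq[n]).$$
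*Here $r$ is deterministic, $\int_0^{\pi/2}r(\phi)(\cos\phi)^{-1/2}d\phi\le C$, and $C$ depends only on $s$ and $M$.*

*Proof.* Put
$$U=\sin^2\phi\,K+\epsilon^2I_s,\qquad g=U^{-1/2}\Gamma_\phi,\qquad b_k=\cos\phi\,U^{-1/2}z_k,\qquad\beta_k=|b_k|\le1.$$
Then $g$ is standard normal and $X_\phi=U^{1/2}Y$, where $Y=g+\sum_k w_kb_k$. Since $\mathbb E[Z\mid g]=\sin\phi\,KU^{-1/2}g$,
$$\mathbb E[\dot X_\phi\mid g,w]=\sin\phi\sum_k(b_k\cdot g-w_k)z_k.\tag{2.2}$$

Fix $k$ and drop it from the notation. Define
$$D_0=w'-w,\qquad D=D_0\mathbf 1\{\beta|D_0|\le1\},\qquad \mathcal E=\exp\big(D\,b\cdot g-D^2\beta^2/2\big).$$
For bounded measurable $\Psi$, a Gaussian shift followed by the exchange of $w$ and $w'$ gives
$$\mathbb E[D\mathcal E\,\Psi(Y)]=\mathbb E[D\,\Psi(Y+Db)]=-\mathbb E[D\,\Psi(Y)].$$
Thus $\mathbb E[D(1+\mathcal E)\mid Y]=0$. Also $\mathbb E[w'\mid Y]=0$. Hence
$$R:=b\cdot g+D_0-\tfrac12D(1+\mathcal E)$$
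has the same conditional mean given $Y$ as $b\cdot g-w$. With (2.2), this proves the first assertion.

To bound $R$, write
$$R=(D_0-D)+\big(1-\tfrac12D^2\big)\,b\cdot g-\tfrac12D\big(\mathcal E-1-D\,b\cdot g\big).\tag{2.3}$$
In terms of Hermite polynomials, $\mathcal E=\sum_{j\geq0}(D\beta)^jH_j(b\cdot g/\beta)/j!$. Given $D$, the part of this series with $j\ge i$ has $L^2$ norm at most $|D\beta|^i$ for $i=2,3$, because $|D\beta|\le1$. Moreover,
$$\mathbb ED_0^2=2,\qquad\mathbb ED_0^4\le8M,\qquad\mathbb E\big[D_0^2;\ \beta|D_0|>1\big]\le8M\beta^2.$$
So each term of (2.3) has $L^2$ norm at most $C\beta$.

Now average (2.3) over $(w,w')$ with $g$ fixed. The first term vanishes by symmetry. The second has norm at most $4M\beta^3$. In the third, the $H_2$ term vanishes because $\mathbb ED^3=0$, and the rest has norm at most $\beta^3\mathbb ED^4$. We have shown
$$\|R_k\|_2\le C\beta_k,\qquad\|\mathbb E[R_k\mid g]\|_2\le C\beta_k^3.$$
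The $R_k$ are independent given $g$. Therefore $\|V_I\|_2\le C\epsilon r(\phi)$, with
$$r(\phi)=\sin\phi\,\Big\{\Big(\sum_k\beta_k^2\Big)^{1/2}+\sum_k\beta_k^3\Big\}.$$

It remains to integrate $r$. First, $\sin^2\phi\sum_k\beta_k^2=\cos^2\phi\operatorname{tr}(\sin^2\phi\,KU^{-1})\le s\cos^2\phi$. Next, work in an eigenbasis of $K$, with eigenvalues $\lambda_j$. There $\beta_k^3\le\sqrt s\sum_j|b_{kj}|^3$ and $\sum_k|z_{kj}|^3\le\epsilon\lambda_j$. Hence
$$\frac{r(\phi)}{\sqrt{\cos\phi}}\le\sqrt s+\sqrt s\sum_{j=1}^s\frac{\epsilon\lambda_j\sin\phi\cos\phi}{(\epsilon^2+\lambda_j\sin^2\phi)^{3/2}}.$$
The $j$th summand is the derivative of $-\epsilon(\epsilon^2+\lambda_j\sin^2\phi)^{-1/2}$, so its integral is at most one. ∎

**Corollary 2.3.** *We have $\mathsf d_2(S,Z)\le C\epsilon$. If $K_{aa}\in[v,1/v]$ for all $a$, then also*
$$\mathsf d_2(\sigma(S),\sigma(Z))\le C\psi(\epsilon).$$

For bounded i.i.d. summands, bounds like the first, with a logarithmic factor, are due to Zhai (2018) and Eldan et al. (2020).

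*Proof.* Let $f:\mathbb R\to\mathbb R$ be smooth with bounded derivative. Theorem 2.8, applied to $f(X_\phi)$, and Lemma 2.2 give
$$\mathsf d_2\big(f(S+\epsilon N),f(Z+\epsilon N)\big)\le\sum_{a=1}^s\int_0^{\pi/2}\big\|f'(X_{\phi,a})\,V_{[n]}\big\|_2\,d\phi.\tag{2.4}$$
Taking $f$ to be the identity proves the first bound, since $\|\epsilon N\|_2=\epsilon\sqrt s$. If $\epsilon^2>v/3$, the second bound follows from the first and (2.1).

Assume then that $\epsilon^2\le v/3$. Let $f$ be the convolution of $\sigma$ with a fixed smooth probability density, rescaled to be supported in $(-\epsilon,\epsilon)$. Then $|f'|\le C\omega_\epsilon/\epsilon$.

Fix $a$. Since $z_{ka}^2\le v/3$, we can split $[n]$ into sets $I$ and $J$, each contributing at least $v/3$ to $\sum_k z_{ka}^2$. Condition on $\Gamma_\phi$ and $(w_k,w'_k)_{k\in I}$. This fixes $V_I$, while $X_{\phi,a}$ is a constant plus $\cos\phi\sum_{k\in J}w_kz_{ka}$. Lemma 2.1 gives
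$$\|f'(X_{\phi,a})V_I\|_2\le\frac{C\psi(\epsilon)}{\epsilon\sqrt{\cos\phi}}\,\|V_I\|_2\le C\psi(\epsilon)\frac{r(\phi)}{\sqrt{\cos\phi}}.$$
The same holds for $V_J$, so the right side of (2.4) is at most $C\psi(\epsilon)$.

Finally,
$$|f(S_a+\epsilon N_a)-\sigma(S_a)|\le\omega_{\epsilon(1+|N_a|)}(S_a).$$
By Lemma 2.1, applied given $N$, this has $L^2$ norm at most $C\psi(\epsilon)$. The same argument applies to $Z$. ∎

### 2.2 Error for Gaussian weights to Gaussian

Let $\mathsf B(K,K')=\mathsf d_2(N(0,K),N(0,K'))$. Any square-integrable pair $(h,h')$ has the same joint second moments as some centered Gaussian pair. It follows that $\mathsf B$ is attained by a jointly Gaussian coupling, and that
$$\mathsf B\big(\mathbb Ehh^{\mathsf T},\mathbb Eh'h'^{\mathsf T}\big)\le\|h-h'\|_2.\tag{2.5}$$
Also $|\sqrt{K_{aa}}-\sqrt{K'_{aa}}|\le\mathsf B(K,K')$.

**Lemma 2.4.** *Let $(X,Y)$ be a centered Gaussian pair of real variables with $\operatorname{Var}X\in[v,1/v]$. Then $\|\sigma(X)-\sigma(Y)\|_2\le C\psi(\|X-Y\|_2)$.*

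*Proof.* Assume $b=\|X-Y\|_2>0$. Write $Y-X=\lambda X+\Delta$ with $\Delta$ independent of $X$, so that $|\lambda|\le b/\sqrt v$ and $\|\Delta\|_2\le b$. When $X\in[j,j+1]$, we have $|Y-X|<\epsilon_j:=|\lambda|(|j|+1)+|\Delta|+b$. Let $p_j$ be the maximum of the density of $X$ on this interval. By (2.1),
$$\mathbb E(\sigma(X)-\sigma(Y))^2\le\sum_{j\in\mathbb Z}p_j\,\mathbb E\int_j^{j+1}\omega_{\epsilon_j}^2\le C\psi(b)^2\sum_{j\in\mathbb Z}p_j(1+|j|)^2\le C\psi(b)^2.\qquad∎$$

**Lemma 2.5.** *Let $h_1,\dots,h_n$ be independent copies of a square-integrable $h\in\mathbb R^s$. Put $K=\mathbb Ehh^{\mathsf T}$ and $\hat K=\frac1n\sum_kh_kh_k^{\mathsf T}$. For every $T>0$,*
$$\Big\|\mathsf B(\hat K,K)+\frac{\max_k|h_k|}{\sqrt n}\Big\|_2\le\frac{(1+\sqrt s)T}{\sqrt n}+3\big\|h\mathbf 1\{|h|>T\}\big\|_2.$$

*Proof.* Replace $h$ by $h\mathbf 1\{|h|\le T\}$. By (2.5), applied to both the true and the empirical law, this changes the left side by at most the last term. So assume $|h|\le T$.

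Restrict to the range of $K$, which contains $h$ almost surely. Let $(\lambda_i,e_i)$ and $(\hat\lambda_j,\hat e_j)$ be the eigenpairs of $K$ and $\hat K$ there. Then
$$\mathsf B(\hat K,K)^2\le\|\hat K^{1/2}-K^{1/2}\|_{\rm HS}^2=\sum_{i,j}\big(\hat\lambda_j^{1/2}-\lambda_i^{1/2}\big)^2(e_i\cdot\hat e_j)^2\le\sum_{i,j}\frac{(\hat\lambda_j-\lambda_i)^2}{\lambda_i}(e_i\cdot\hat e_j)^2.$$
The last sum equals $\|K^{-1/2}(\hat K-K)\|_{\rm HS}^2$. Its mean is at most $n^{-1}\mathbb E\big[|K^{-1/2}h|^2|h|^2\big]\le sT^2/n$. ∎

*Proof of Theorem 1.1.* By (2.1), all $K_{aa}^{(\ell)}$ are bounded above. Let $\mathcal F_\ell$ be generated by $W^{(0)},\dots,W^{(\ell-1)}$. Given $\mathcal F_{\ell-1}$, the rows of $F^{(\ell)}(\chi)$ are i.i.d. with some random law $\mu_\ell$. Let $\nu_\ell$ be the law of a row of $G^{(\ell)}(\chi)$. Writing $\sigma_\#$ for the image under $\sigma$, set
$$e_\ell=\|\mathsf d_2(\sigma_\#\mu_\ell,\sigma_\#\nu_\ell)\|_2,\qquad\text{so that }e_1=0.$$

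Put $h_k=\sigma(F_k^{(\ell)}(\chi))$ and $z_k=\sqrt{c_\ell/n_\ell}\,h_k$, and define
$$\xi_\ell=\max_k|z_k|+\mathsf B\Big(\sum_kz_kz_k^{\mathsf T},K^{(\ell+1)}\Big).$$
Given $\mathcal F_{\ell-1}$, couple each $h_k$ optimally and independently with some $\tilde h_k\sim\sigma_\#\nu_\ell$. The coupling can be chosen measurably (Villani, 2009, Corollary 5.22), and the $\tilde h_k$ are i.i.d. By (2.5), replacing each $h_k$ by $\tilde h_k$ changes $\xi_\ell$ by at most $2\sqrt{c_\ell}\,e_\ell$ in $L^2$.

Apply Lemma 2.5 to the $\tilde h_k$, choosing $T$ as follows.

- For $\ell=1$ their $q$th moments are bounded, and we take $T=n_1^{1/q}$.
- For $\ell\ge2$ they have sub-Gaussian tails, and we take $T=C\sqrt{\log(2n_\ell)}$.
- If $\sigma$ is bounded, we instead take $T=\sqrt s\sup|\sigma|$.

In each case,
$$\|\xi_\ell\|_2\le C(e_\ell+\delta_\ell).\tag{2.6}$$

Now $\mu_{\ell+1}$ is the law of $\sum_kw_{1k}^{(\ell)}z_k$ with the $z_k$ held fixed. So Corollary 2.3 gives
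$$\mathsf d_2(\mu_{\ell+1},\nu_{\ell+1})\le C\xi_\ell.\tag{2.7}$$
We claim that, for $\ell\le L-2$,
$$\mathsf d_2(\sigma_\#\mu_{\ell+1},\sigma_\#\nu_{\ell+1})\le C\psi(\xi_\ell).$$
If $\xi_\ell\le\sqrt v/2$, the diagonal entries of $\sum_kz_kz_k^{\mathsf T}$ lie in $[v/4,C]$, and the claim follows from Corollary 2.3 and Lemma 2.4. If $\xi_\ell>\sqrt v/2$, it follows from (2.1) and (2.7). For Lipschitz $\sigma$ it follows from (2.7) alone.

Thus $e_{\ell+1}\le C\psi(\|\xi_\ell\|_2)$. The $\delta_m$ are bounded and $t\mapsto t^\alpha$ is subadditive, so induction in (2.6) yields
$$\|\xi_\ell\|_2\le C\sum_{m=1}^{\ell}\delta_m^{\,\alpha^{\ell-m}},\qquad 1\le\ell\le L-1.\tag{2.8}$$
Finally, couple the $n_L$ output rows independently given $\mathcal F_{L-1}$. By (2.7), $\mathsf E_2(\chi)\le C\sqrt{n_L}\,\|\xi_{L-1}\|_2$. ∎

### 2.3 Lower bounds

For $\chi=(x,y)$ and $\ell\ge2$, measure the separation of the inputs in the limit by
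$$\theta_\ell=\min_{\lambda\in\mathbb R}\big\|G_1^{(\ell)}(y)-\lambda G_1^{(\ell)}(x)\big\|_2.$$
Let $(h,h')=\sigma(F_1^{(1)}(\chi))$, and let $(\tilde h,\tilde h')$ be an independent copy. Then
$$\theta_2^2=\frac{\det K^{(2)}}{K^{(2)}_{11}}=c_1\frac{\mathbb E(h\tilde h'-h'\tilde h)^2}{2\,\mathbb Eh^2}\ge c_1\frac{\mathbb E[h^2;\,h=h']}{2\,\mathbb Eh^2}\;\mathbb E(h-h')^2.\tag{2.9}$$

An $\alpha$-rough function is not a.e. zero on $[-R-t_0,R+t_0]$. Hence, if the $c_\ell$ and the variances of $G^{(2)}$ stay in a compact subset of $(0,\infty)$, so do the variances of all later layers.

**Lemma 2.6.** *(i) If $\sigma$ is $\alpha$-rough, $\ell\geq2$ and $\operatorname{Var}G_1^{(\ell)}(y)\in[v,1/v]$, then $\theta_{\ell+1}\ge c\sqrt{c_\ell}\,\theta_\ell^\alpha$.*

*(ii) Suppose that, for one of the two signs,*
$$\mathbb P\big(|F^{(L)}(y)\pm F^{(L)}(x)|\le\theta_L\sqrt{n_L}/40\big)\ge\tfrac12.$$
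*Then $\mathsf E_1(\chi)\ge\theta_L\sqrt{n_L}/120$.*

*Proof.* (i) Write $X=G_1^{(\ell)}(x)$ and $Y=G_1^{(\ell)}(y)=\lambda X+\theta_\ell N$, with $N$ standard normal and independent of $X$. Let $N'$ be a further independent copy of $N$. The variables
$$A=\lambda X+\theta_\ell(N+N')/2,\qquad B=\theta_\ell(N-N')/2$$
are independent, and
$$\theta_{\ell+1}^2\ge c_\ell\,\mathbb E\operatorname{Var}(\sigma(Y)\mid X)=\tfrac12c_\ell\,\mathbb E\big(\sigma(A+B)-\sigma(A-B)\big)^2.$$
Since $\operatorname{Var}A\in[v/2,1/v]$, the density of $A$ is bounded below on $[-R,R]$. By roughness, the last expectation is at least $c\,\mathbb E[|B|^{2\alpha};|B|\le t_0]$. This is at least $c\,\theta_\ell^{2\alpha}$, because $\theta_\ell^2\le1/v$.

(ii) Let $\rho=\theta_L\sqrt{n_L}/10$, which we may assume is positive. The test function $\zeta(f)=(\rho-|f(y)\pm f(x)|)_+$ is $\sqrt2$-Lipschitz, and $\mathbb E\zeta(F^{(L)})\ge3\rho/8$.

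The coordinates of $G^{(L)}(y)\pm G^{(L)}(x)$ are Gaussian with standard deviation at least $\theta_L$. If this vector has norm less than $\rho$, at least half of its coordinates are at most $\sqrt2\,\theta_L/10$ in absolute value. For each coordinate that event has probability less than $1/8$. Markov's inequality gives $\mathbb E\zeta(G^{(L)})\le\rho/4$. Hence $\mathsf E_1(\chi)\ge\rho/(8\sqrt2)$. ∎

*Proof of Theorem 1.2.* For $\alpha<1$, let $\Upsilon(u)=\sum_{j\ge1}2^{-j\alpha}\sin(2^j\pi u)$ be the Weierstrass function. For $\alpha=1$, keep only the first term. In both cases $\Upsilon$ is odd, bounded and $\alpha$-Hölder, and it vanishes on $\mathbb Z$. For $0<t\le1/4$,
$$\int_{-1/2}^{1/2}\big(\Upsilon(u+t)-\Upsilon(u-t)\big)^2du=2\sum_j4^{-j\alpha}\sin^2(2^j\pi t)\ge t^{2\alpha}.$$
For $\alpha<1$ this follows from the term with $2^jt\in(\frac14,\frac12]$, and for $\alpha=1$ from $\sin2\pi t\ge4t$. So any function equal to $\Upsilon$ plus a constant on $[-1,1]$ is $\alpha$-rough.

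(a) Take
$$\sigma(u)=1+\Upsilon(u)\mathbf 1\{|u|\le1\}+(|u|-2)_+.$$
Put $A=4n_1^{1/q}$ and $\tau=1/(16n_1)$, so that $\tau A^2=\delta_1^2\le1$. Let the first-layer weights be symmetric, with
$$\mathbb P(|w|=A)=\tau,\qquad\mathbb P(|w|=1)=1-\tau A^2,$$
and the remaining mass at zero. Then $\mathbb Ew^2=1$ and $\mathbb E|w|^q\le1+4^q$.

The pair $(\sigma(w),\sigma(2w))$ equals $(A-1,2A-1)$ if $|w|=A$, and $(1,1)$ otherwise. So $K_{aa}^{(2)}\in[1,5]$, and (2.9) gives $\theta_2\ge c\delta_1$. By Lemma 2.6(i), $\theta_L\ge c\delta_1^{\alpha^{L-2}}$.

With probability at least $15/16$, no first-layer weight equals $\pm A$. In that case $F^{(L)}(1)=F^{(L)}(2)$, so Lemma 2.6(ii) applies. For the bounded version, replace $(|u|-2)_+$ by its minimum with $6$, and take $A=4$.

(b) Write $n=n_m$. Define $T$ by $\mathbb P(N>T)=\kappa/n$, where $N$ is standard normal and $\kappa$ is a small absolute constant. Then $T^2\sim2\log n$. Take
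$$\sigma(u)=\Upsilon(u)+\min\{(u-T)_+,1\},\qquad H=1+\sup|\Upsilon|,\qquad\eta=\alpha^{L+1}/3.$$
Set $c_\ell=\eta/H^2$ for $\ell\ne m-1$, and choose $c_{m-1}$ so that $G_1^{(m)}(\pm1)$ have variance one. All $c_\ell$ and all limiting variances stay in a fixed compact subset of $(0,\infty)$.

Let $\Omega\in\mathcal F_m$ be the event that no entry of $F^{(m)}(\chi)$ exceeds $T$. These $2n$ entries are conditionally Gaussian, with standard deviations at most $1+\xi_{m-1}$. By (2.8) and the ordering of the widths, $\mathbb P(\xi_{m-1}>T^{-2})\to0$ as $n\to\infty$. Since $\mathbb P(N>T-1/T)\le C\kappa/n$, we get $\mathbb P(\Omega)\ge3/4$ for small $\kappa$ and large $n$.

Let $\Delta_\ell$ be the $L^2$ norm of $F_1^{(\ell)}(1)+F_1^{(\ell)}(-1)$, where this variable is multiplied by $\mathbf 1_\Omega$ when $\ell>m$. Then $\Delta_1=0$. Because $\Upsilon$ is odd,
$$|\sigma(u)+\sigma(u')|\le C|u+u'|^\alpha+\mathbf 1\{u>T\}+\mathbf 1\{u'>T\}.$$
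In layer $m$ the indicators vanish on $\Omega$. In every other layer the conditional variances are at most $\eta$. Hence, for large $n$,
$$\Delta_{\ell+1}\le C\Delta_\ell^\alpha+Ce^{-T^2/(4\eta)}\le C\Delta_\ell^\alpha+Cn^{-1/(3\eta)},$$
and so $\Delta_\ell\le Cn^{-1/\alpha}$ for all $\ell\le L$.

The same recursion holds for $G^{(\ell)}$ up to $\ell=m$. With $X=G_1^{(m)}(1)$, it gives
$$\|\sigma(G_1^{(m)}(-1))-\sigma(-X)\|_2\le C/n.$$
Let $\sigma_e$ and $\sigma_o$ be the even and odd parts of $\sigma$. Then
$$\sigma(-X)-\lambda\sigma(X)=(1-\lambda)\sigma_e(X)-(1+\lambda)\sigma_o(X).$$
The two terms are orthogonal, and $\max|1\pm\lambda|\ge1$. We have $\|\sigma_o(X)\|_2\ge c$ and
$$\|\sigma_e(X)\|_2^2\ge\frac{\mathbb P(X>T+1/T)}{4T^2}\ge\frac c{n\log n}.$$
So $\theta_{m+1}\ge c(n\log n)^{-1/2}$, and Lemma 2.6(i) gives $\theta_L\ge c(n\log n)^{-\alpha^{L-1-m}/2}$.

In particular $\Delta_L/\theta_L\to0$. Markov's inequality on $\Omega$ now verifies the hypothesis of Lemma 2.6(ii) for large $n$. ∎

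*Proof of Theorem 1.3.* Regularity implies that $\sigma$ is continuous almost everywhere. Since $F_1^{(1)}(x)$ has a density, the map $x\mapsto\sigma(F_1^{(1)}(x))$ is continuous from $\mathbb S$ to $L^2$. By compactness, all limiting variances in layers $2,\dots,L$ lie in some interval $[v,1/v]$. The upper bound follows from Theorem 1.1.

For the lower bound it suffices to take $s=2$. Fix $x\in\mathbb S$. Let $\Omega_\ell\in\mathcal F_{\ell-1}$ be the event that
$$\frac{c_j}{n_j}\sum_k\sigma(F_k^{(j)}(x))^2\ge\frac v4\qquad\text{for all }1\le j<\ell.$$
By (2.8), $\mathbb P(\Omega_{L-1})\ge3/4$ if $N_0$ is large. For $y\in\mathbb S$, put
$$p_\ell=\mathbb P\big(\Omega_\ell\cap\{\sigma(F_1^{(\ell)}(x))\ne\sigma(F_1^{(\ell)}(y))\}\big).$$
We claim that $p_{\ell+1}\le Cp_\ell^\alpha$, with no additive error.

Condition on $\mathcal F_\ell$ and work on $\Omega_{\ell+1}$. Let $J$ be the set of neurons in layer $\ell$ whose activations at $x$ and $y$ differ, and let $P=|J|/n_\ell$. We show that the first neuron of the next layer has different activations with conditional probability at most $CP^\alpha$. This is clear if $P=0$, or if $P$ exceeds a small fixed constant.

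In the remaining case, condition also on $(w_{1k}^{(\ell)})_{k\in J}$. The two preactivations are then $t+T$ and $t+T+\Delta$, where $t$ and $\Delta$ are fixed and $T$ is the sum over $k\notin J$. The variance of $T$ lies in $[v/8,C]$. Its coefficients are at most $\epsilon=Cn_\ell^{-1/2}$, and $\epsilon\le C\sqrt P$ because $J$ is nonempty.

Since $\sigma$ takes finitely many values, different activations force $\omega_{|\Delta|+\epsilon}(t+T)\ge c$. By Lemma 2.1, this has probability at most $C\psi(|\Delta|+\epsilon)^2$. As $\mathbb E[\Delta^2\mid\mathcal F_\ell]\le CP$, averaging gives $CP^\alpha$. The claim follows from Jensen's inequality and $\mathbb E[P\mathbf 1_{\Omega_\ell}]=p_\ell$.

Now fix $1\le m\le L-1$. If all activations agree in layer $m$, then the outputs agree. So
$$\mathbb P\big(F^{(L)}(x)\ne F^{(L)}(y)\big)\le\tfrac14+n_mp_m\le\tfrac14+C_*n_m\,p_1^{\alpha^{m-1}}.$$
As a function of $y$, $p_1$ is continuous, vanishes at $x$, and is not identically zero. Since $\mathbb S$ is connected, for $N_0$ large we can choose $y$ with $p_1^{\alpha^{m-1}}=1/(4C_*n_m)$. The outputs then agree with probability at least $1/2$.

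For $N_0$ large, $p_1$ is small, and (2.9) gives $\theta_2^2\ge cp_1$. Lemma 2.6 yields
$$\mathsf E_1((x,y))\ge c\sqrt{n_L}\;p_1^{\alpha^{L-2}/2}\ge c\sqrt{n_L}\;n_m^{-\frac12\alpha^{L-1-m}}.$$
Taking the maximum over $m$ completes the proof. ∎

*Proof of Theorem 1.4.* In the limit, $G^{(L)}(-1)=-G^{(L)}(1)$, and $G^{(L)}(1)$ is standard normal. The coordinates of $F^{(L)}(1)$ are independent normalized sums of $n$ random signs.

Let $P_\ell$ be the fraction of neurons in layer $\ell$ whose activations at the two inputs are *equal*, so that $P_1=0$. Given $\mathcal F_\ell$, we can write
$$\sqrt n\,F_1^{(\ell+1)}(\pm1)=B\pm A,$$
where $A$ and $B$ are independent sums of $n(1-P_\ell)$ and $nP_\ell$ random signs. By Corollary 2.3,
$$\mathsf E_2(\chi)\le C\sqrt{n_L/n}+\|F^{(L)}(1)+F^{(L)}(-1)\|_2=C\sqrt{n_L/n}+2\sqrt{n_L\,\mathbb EP_{L-1}}.\tag{2.10}$$
The test function $n_L^{-1/2}\sum_i|f_i(1)+f_i(-1)|$ and Khintchine's inequality give
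$$\mathsf E_1(\chi)\ge c\sqrt{n_L}\;\mathbb E\sqrt{P_{L-1}}.\tag{2.11}$$

Given $\mathcal F_\ell$, the variable $nP_{\ell+1}$ is binomial with $n$ trials and success probability
$$\pi(P_\ell)=\mathbb P(|A|\le B)+\mathbb P(|A|<-B).$$
For odd $n$ we have $\pi(0)=0$. Then every $P_\ell$ vanishes, and (2.10) gives the result.

For even $n$ we claim that
$$c\,(P+1/n)^{1/2}\le\pi(P)\le C\,(P+1/n)^{1/2}.\tag{2.12}$$
The upper bound is trivial for $P>1/2$. For $P\le1/2$, every atom of $A$ is at most $C/\sqrt n$, so $\pi(P)\le C\,\mathbb E(2|B|+1)/\sqrt n$.

For the lower bound, $\pi(0)=\mathbb P(A=0)\ge c/\sqrt n$. If $P>0$, let $b=\lceil\sqrt{nP}/2\rceil$. The Paley–Zygmund inequality gives $\mathbb P(B\ge b)\ge c$. The law of $A$ is symmetric and unimodal on its lattice, and $\mathbb P(|A|\le2\sqrt n)\ge3/4$. Hence $\mathbb P(|A|\le b)\ge cb/\sqrt n$, which proves (2.12).

By (2.12) and Jensen's inequality, $u_\ell=\mathbb EP_\ell+1/n$ satisfies $u_{\ell+1}\le C_*\sqrt{u_\ell}$ for an absolute $C_*\geq1$. So $u_\ell\le C_*^2n^{-(1/2)^{\ell-1}}$, and (2.10) gives the upper bound.

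Each binomial variable above has mean at least $c\sqrt n$. By the Chernoff bound, with probability at least $1-Le^{-c\sqrt n}\ge1/2$, we have
$$P_{\ell+1}\ge c_*(P_\ell+1/n)^{1/2}\qquad\text{for all }\ell\le L-2,$$
for an absolute $c_*\in(0,1]$. On this event $P_{L-1}\ge c_*^2n^{-(1/2)^{L-2}}$, and (2.11) gives the lower bound. ∎

### 2.4 Berry–Esseen and transport results

The first result is the non-uniform Berry–Esseen bound of Bikelis (1966).

**Theorem 2.7.** *Let $Y_k$ be independent centered real random variables with $B^2=\sum_k\mathbb EY_k^2>0$, and let $\Phi$ be the standard normal distribution function. There is an absolute constant $C$ such that, for all $u\in\mathbb R$,*
$$\Big|\mathbb P\Big(\sum_kY_k\le Bu\Big)-\Phi(u)\Big|\le\frac{C\sum_k\mathbb E|Y_k|^3}{B^3(1+|u|)^3}.$$

The second follows from Ambrosio et al. (2008, Theorem 8.3.1), because the laws of $Y_t$ solve the continuity equation with velocity field $\mathbb E[\dot Y_t\mid Y_t=y]$.

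**Theorem 2.8.** *Let $(Y_t)_{0\le t\le T}$ be a random $C^1$ curve in $\mathbb R^s$, with $|Y_0|$ and $\sup_t|\dot Y_t|$ in $L^2$. Then*
$$\mathsf d_2(Y_0,Y_T)\le\int_0^T\big\|\mathbb E[\dot Y_t\mid Y_t]\big\|_2\,dt.$$
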